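\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\mathbf{d}}

\title{A Short Convergence Proof for Federated AUC Maximization\\ with Cyclic Client Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated AUC maximization with the squared loss is a nonconvex-strongly-concave minimax problem. For client groups that take turns in a fixed cycle, the main theorem of \citet{vangapally2026} gives a stagewise method an iteration complexity of $\widetilde O(1/\epsilon)$ and a communication complexity of $\widetilde O(1/\epsilon^{1/2})$ under the Polyak-\L ojasiewicz (PL) condition. Its proof follows duality gaps with the help of four virtual sequences. This paper obtains both rates, for the same algorithm and parameters, from two short lemmas. First, a cycle is a perturbed implicit step, so each stage contracts the distance to its saddle point. Second, one comparison of consecutive saddle points gives both descent and a warm start. The proof also accounts for the variance of client sampling, which the original argument takes to be zero. When this variance is positive, the communication bound acquires a term of order $1/\epsilon$, and we show by example that such a term is necessary.
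\end{abstract}

\section{Introduction}
The area under the ROC curve (AUC) is a common training objective when one class is rare. With a squared surrogate loss, its maximization can be written as
\begin{equation}\label{eq:problem}
\min_{\vv}\ \phi(\vv),\qquad \phi(\vv)=\max_{\alpha\in\R} f(\vv,\alpha),
\end{equation}
where $f$ is an average over single examples and is strongly concave in $\alpha$ \citep{ying2016}. This form suits federated learning, because each client can work on its own part of the average. \citet{vangapally2026} consider $K$ client groups that are visited cyclically, with $M$ clients active per round. Their main result (Theorem~4.5) assumes that $\phi$ is $\mu$-PL. It states that their algorithm CyCp-Minimax reaches accuracy $\epsilon$ in $\widetilde O(\hat L/(\mu^2M\epsilon))$ iterations and $\widetilde O(K/(\mu^{3/2}\epsilon^{1/2}))$ rounds, where $\hat L$ is a smoothness constant.

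Most of their proof is spent on the duality gap of each stage. The gap compares the output with best responses to that output, and these depend on the noise of the stage. Four virtual sequences are introduced to handle the resulting primal and dual error terms. Two lemmas of \citet{yan2020} and a weak convexity calculation then connect the gaps of different stages to $\phi$. We compare the output with the saddle point of the stage instead. That point is determined before the stage starts, and none of these devices is needed.

The paper makes three contributions.

\paragraph{Within a Stage.}
We write a whole cycle as one implicit step for the primal and dual variables together, and square this identity. The result is a contraction that holds for every step size (Lemma~\ref{lem:stage}).

\paragraph{Across Stages.}
We evaluate the objective of a stage at the previous saddle point. This bounds the new objective gap and the movement of the saddle point in a single inequality (Lemma~\ref{lem:saddle}). Adding the two lemmas gives a scalar recursion, and Theorem~\ref{thm:main} follows.

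\paragraph{Client Sampling.}
The original proof equates the average gradient of the sampled clients with the global gradient. This is valid when whole groups participate, or when the clients of each group share a distribution. Wherever it is valid, we recover the stated rates. The printed theorem also allows sampling from heterogeneous groups, and in that generality its communication bound is false (Proposition~\ref{prop:lower}). Theorem~\ref{thm:main} covers this case too, with one additional term.

\section{Related Work}

\subsection{Stagewise Minimax Optimization}
\paragraph{Analyses by Duality Gaps.}
\citet{rafique2018} solve weakly convex minimax problems through regularized subproblems. \citet{yan2020} link the subproblems by their duality gaps, and \citet{guo2023} turn this into a Lyapunov function under the PL condition. Federated stagewise methods are due to \citet{guo2020} and \citet{yuan2021}. The proof of \citet{vangapally2026} adapts the latter to cyclic participation, and it is the only earlier proof of their theorem that we know. Virtual sequences for gap bounds go back to \citet{nemirovski2009}.

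\paragraph{Analyses by Proximal Points.}
Our tools are classical. Strong monotonicity is routinely used to bound the distance to a saddle point \citep[e.g.,][]{hsieh2019}. \citet{mokhtari2020} analyze explicit minimax methods as perturbations of the implicit proximal point method \citep{rockafellar1976}. Progress is measured at exact proximal points by \citet{davis2019} and \citet{rafique2018}. Closest to our outer argument are the Catalyst-type analyses of \citet{zhang2021}, \citet{lan2023} and \citet{pan2026}, where warm-started subproblems are solved to a relative accuracy. Those works concern other, centralized algorithms. What we add is a combination of these ideas that fits the schedule of CyCp-Minimax unchanged.

\subsection{Client Participation in Federated Learning}
Treating a cycle as one inexact full step is the standard approach to incremental methods \citep{nedic2001}. \citet{cho2023} apply it to cyclic federated averaging. From \citet{vangapally2026} we keep the idea of defining the noise of a cycle at its starting point. The bounds of \citet{cho2023} for minimization already contain a term for sampling inside heterogeneous groups, and our additional term is its minimax counterpart.

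\section{Preliminaries and Notations}\label{sec:prelim}
There are $K$ disjoint groups $\G^1,\dots,\G^K$ of $n$ clients each. Write $\uu=(\vv,\alpha)$. Client $m$ of group $k$ has the objective $f_{k,m}(\uu)=\E_{\z\sim\mathbb P_{k,m}}F(\uu;\z)$. Let $f_k$ be the average over group $k$, and let $f=\frac1K\sum_kf_k$. For AUC maximization, $\vv=(\w,a,b)$ and
\begin{equation}\label{eq:auc}
F(\uu;\z)=(1-p)\big[(h-a)^2-2(1+\alpha)h\big]\I_{[y=1]}+p\big[(h-b)^2+2(1+\alpha)h\big]\I_{[y=-1]}-p(1-p)\alpha^2 .
\end{equation}
Here $h=h(\w;\z)$ is the score, $y$ is the label, and $p$ is the proportion of positive examples. Our upper bounds use only one feature of (\ref{eq:auc}): $f$ is $\mu_2$-strongly concave in $\alpha$, with $\mu_2=2p(1-p)$.

\textbf{Notations.}
A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz in the Euclidean norm $\|\cdot\|$. Let $\phi_*=\min\phi$ and $\hat\alpha(\vv)=\arg\max_\alpha f(\vv,\alpha)$. When $f$ is $\ell$-smooth, we have $\mu_2\le\ell$, and we use the weighted norm
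\[
\|\uu\|_H^2=\ell\|\vv\|^2+\mu_2\alpha^2,\qquad\text{so that}\qquad \mu_2\|\uu\|^2\le\|\uu\|_H^2\le\ell\|\uu\|^2 .
\]

\textbf{Standard Facts.}
If $f$ is $\ell$-smooth and $\mu_2$-strongly concave in $\alpha$, then $\hat\alpha$ is $(\ell/\mu_2)$-Lipschitz and $\nabla\phi(\vv)=\nabla_\vv f(\vv,\hat\alpha(\vv))$ by Danskin's theorem. Hence $\phi$ is $(\ell+\ell^2/\mu_2)$-smooth \citep[see][]{lin2020}. If $\phi$ is $L_0$-smooth, a gradient step of size $1/L_0$ shows that $\|\nabla\phi\|^2\le2L_0(\phi-\phi_*)$. Smoothness and Young's inequality then give
\begin{equation}\label{eq:transfer}
\phi(\vv)-\phi_*\le\phi(\vv')-\phi_*+\frac{\|\nabla\phi(\vv')\|^2}{2L_0}+L_0\|\vv-\vv'\|^2\le2(\phi(\vv')-\phi_*)+L_0\|\vv-\vv'\|^2 .
\end{equation}

\section{Minimax Optimization}
Stage $s$ of CyCp-Minimax starts from the previous output $\uu_{s-1}=(\vv_{s-1},\alpha_{s-1})$ and adds the regularizer $\frac\gamma2\|\vv-\vv_{s-1}\|^2$ with $\gamma=2\ell$. Its objective and its stochastic descent-ascent direction are
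\[
f^s(\uu)=f(\uu)+\ell\|\vv-\vv_{s-1}\|^2,\qquad
g^s(\uu;\z)=\big(\nabla_\vv F(\uu;\z)+2\ell(\vv-\vv_{s-1}),\ -\nabla_\alpha F(\uu;\z)\big).
\]
Algorithm~\ref{alg:main} restates the method in this notation. Every draw of clients or data uses fresh randomness. The iteration complexity is $\sum_sE_sKI_s$, and the communication complexity is $\sum_sE_sK$.

\begin{algorithm}[htbp]
\caption{CyCp-Minimax \citep{vangapally2026}}\label{alg:main}
\begin{algorithmic}
\FOR{stages $s=1,\dots,S$}
\STATE $\uu^{1,0}=\uu_{s-1}$
\FOR{cycles $e=1,\dots,E_s$}
\FOR{groups $k=1,\dots,K$}
\STATE Draw a uniformly random subset $\G^{e,k}\subseteq\G^k$ of size $M$
\STATE Each $m\in\G^{e,k}$ sets $\uu^{e,k}_{m,0}=\uu^{e,k-1}$ and computes, for $t=1,\dots,I_s$,
\STATE \qquad $\uu^{e,k}_{m,t}=\uu^{e,k}_{m,t-1}-\eta_s\,g^s(\uu^{e,k}_{m,t-1};\z^{e,k}_{m,t})$, where $\z^{e,k}_{m,t}\sim\mathbb P_{k,m}$
\STATE $\uu^{e,k}=\frac1M\sum_{m\in\G^{e,k}}\uu^{e,k}_{m,I_s}$
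\ENDFOR
\STATE $\uu^{e+1,0}=\uu^{e,K}$
\ENDFOR
\STATE $\uu_s=\frac1{E_sK}\sum_{e=1}^{E_s}\sum_{k=1}^K\uu^{e,k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:main}
(i) $\phi(\vv_0)-\phi_*\le\Delta_0$.
(ii) $\|\nabla\phi(\vv)\|^2\ge2\mu(\phi(\vv)-\phi_*)$ for all $\vv$.
(iii) Every $F(\cdot\,;\z)$ is $\ell$-smooth, and $\phi$ is $L$-smooth.
Moreover, at every possible iterate $\uu$ of every stage $s$:
(iv) $\|g^s(\uu;\z)\|\le G$ for all $\z$;
(v) $\E_{\z\sim\mathbb P_{k,m}}\|\nabla F(\uu;\z)-\nabla f_{k,m}(\uu)\|^2\le\sigma^2$ for all $k,m$.
\end{assumption}

\textbf{Remark.}
This is Assumption~4.1 of \citet{vangapally2026} in the form that their proof uses. They print (iv) for the primal gradient and apply it to the dual gradient as well (first display in the proof of their Lemma~B.5). We bound the two blocks together, which changes $G$ and $\sigma$ by at most a factor $\sqrt2$. We ask for (iv) only at the iterates, since a strongly convex function cannot have a globally bounded gradient.

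By Section~\ref{sec:prelim}, $\phi$ is $L_0$-smooth with $L_0=\min\{L,\ell+\ell^2/\mu_2\}$. We exclude the trivial case of constant $\phi$, so $\mu\le L_0$. To measure the effect of client sampling, set $\zeta=0$ if $M=n$, and otherwise
\[
\zeta^2=\frac{n-M}{n-1}\ \sup_{k,\uu}\ \frac1n\sum_{m\in\G^k}\|\nabla f_{k,m}(\uu)-\nabla f_k(\uu)\|^2 ,
\]
where $\uu$ ranges over the possible iterates. By the variance formula for sampling without replacement, the average gradient of $M$ clients drawn from a group has variance at most $\zeta^2/M$. This is not a further assumption, because (iv) implies $\zeta\le G$.

The function $f^s$ is $\ell$-strongly convex in $\vv$ and $\mu_2$-strongly concave in $\alpha$, so it has a unique saddle point $\uu_s^*=(\vv_s^*,\alpha_s^*)$. We also put $\uu_0^*=(\vv_0,\hat\alpha(\vv_0))$. Then $\alpha_s^*=\hat\alpha(\vv_s^*)$ for all $s\ge0$. The first lemma shows that a stage moves toward its saddle point.

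\begin{lemma}\label{lem:stage}
Under Assumption~\ref{ass:main}, if $\eta_sE_sKI_s\ge212/\mu_2$, then
\[
\E\|\uu_s-\uu_s^*\|_H^2\le\frac1{106}\E\|\uu_{s-1}-\uu_s^*\|_H^2+\delta(\eta_s,I_s),\qquad
\delta(\eta,I):=\frac{2\eta(\sigma^2+I\zeta^2)}{M}+\frac{74\ell^2G^2}{\mu_2}(\eta KI)^2 .
\]
\end{lemma}

The second lemma is deterministic. It shows that, up to the error of the previous stage, the saddle point can move only as far as the decrease of $\phi$ allows.

\begin{lemma}\label{lem:saddle}
Under Assumption~\ref{ass:main}, for every $s\ge1$,
\[
\Big(1+\frac\mu{2\ell}\Big)\big(\phi(\vv_s^*)-\phi_*\big)+\frac12\|\uu_s^*-\uu_{s-1}^*\|_H^2\le\phi(\vv_{s-1}^*)-\phi_*+\|\uu_{s-1}-\uu_{s-1}^*\|_H^2 .
\]
\end{lemma}

A weighted sum of the two lemmas eliminates the movement $\|\uu_s^*-\uu_{s-1}^*\|_H^2$ and yields the theorem. All three proofs are in Appendix~\ref{app:main}. Below, $C$ and the hidden constants depend only on $\ell,\mu_2,\sigma,G$ and the constants in the choice of $I_s$.

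\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:main} hold. Put $\hat L=L+2\ell$, $c=\mu/(5\hat L+\mu)$, $\rho=\min\{1,\mu/(2\ell)\}$ and $\Delta=\Delta_0+2G^2/\mu_2$. For any $\eta_0>0$, run Algorithm~\ref{alg:main} with
\[
\eta_s=\eta_0\exp(-(s-1)c),\qquad T_s=\frac{212}{\eta_s\min(\ell,\mu_2)},\qquad E_s=\Big\lceil\frac{T_s}{KI_s}\Big\rceil .
\]
(a) For all positive integers $I_1,\dots,I_S$, with $\bar I=\max_{s\le S}I_s$,
\begin{equation}\label{eq:main}
\E[\phi(\vv_S)-\phi_*]\le\Big(2+\frac{L_0}\ell\Big)\Big(\Delta\exp(-2cS)+\frac8\rho\,\delta(\eta_S,\bar I)\Big).
\end{equation}
(b) Let $I_s=\Theta\big(\min\{\frac1{K\sqrt{M\eta_s}},\frac1{\zeta^2}\}\big)$, rounded up to an integer, where $1/0=\infty$. Then $\E[\phi(\vv_S)-\phi_*]\le\epsilon$ whenever
\[
S\ge\frac{5\hat L+\mu}{\mu}\log(CQ),\qquad
Q=\max\Big\{\frac{\eta_0}{\mu M\epsilon},\ \frac{K\eta_0}{\sqrt{\mu\epsilon}},\ \sqrt{\frac\Delta\epsilon},\ 1\Big\}.
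\]
Take the least such $S$, and let $\epsilon$ be small enough that the first entry of $Q$ is the largest. Then the iteration complexity and the communication complexity are, respectively,
\[
\widetilde O\Big(\frac{\hat L}{\mu^2M\epsilon}\Big)
\qquad\text{and}\qquad
\widetilde O\Big(\frac{\hat LK}{\mu^{3/2}\epsilon^{1/2}}+\frac{\hat L\zeta^2}{\mu^2M\epsilon}\Big).
\]
\end{theorem}

\textbf{Remark.} \textbf{Comparison to Prior Work:}
For $\zeta=0$, part (b) gives Theorem~4.5 of \citet{vangapally2026}. It has the same $\gamma,\eta_s,T_s,I_s$, the same order $c^{-1}\log(1/\epsilon)$ of stages, and the same complexities, including the linear speedup in $M$. Their statement likewise keeps only the leading terms in $\epsilon$, and it absorbs $\hat L$ into the constant of the communication bound. Our logarithmic factors come only from rounding $E_s$ and disappear as $\epsilon\to0$. The condition $\zeta=0$ does not restrict the differences between groups.

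\textbf{Client Sampling:}
The original proof uses $\zeta=0$ in the first display of the proof of its Lemma~4.3, where the global gradient is replaced by the average over the sampled clients. The next result, proved in Appendix~\ref{app:lower}, shows that no argument can give $\widetilde O(1/\epsilon^{1/2})$ rounds for general $\zeta$. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
There is an instance of (\ref{eq:auc}) with $n=4$ and $K=M=1$, together with an initial point, that has the following property. For every deterministic schedule $(\eta_s,E_s,I_s)$ with $\eta_s\le1/3$, Assumption~\ref{ass:main} holds with absolute constants, and a run of Algorithm~\ref{alg:main} with $R$ rounds in total satisfies
\[
\E[\phi(\vv_S)-\phi_*]\ge\frac1{4(R+1)} .
\]
\end{proposition}

\section{Conclusion}
The convergence of CyCp-Minimax rests on two facts. Each stage contracts the distance to its saddle point, and the movement of that point is paid for by a decrease of the objective. Together they give the rates of \citet{vangapally2026} without duality gaps or virtual sequences, and they show what client sampling costs.

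\section{Limitations and Future Work}
We treat the minimax theorem only, and not the separate results of \citet{vangapally2026} on pairwise losses. Like the original analysis, ours needs the PL condition and bounded gradients along the trajectory. Proposition~\ref{prop:lower} settles the order in $\epsilon$ of the sampling term for this algorithm, but not its dependence on $\mu$. It also says nothing about methods that store information on inactive clients.

\appendix

\section{Analysis of CyCp-Minimax}\label{app:main}

\subsection{A Single Stage: Proof of Lemma~\ref{lem:stage}}
\begin{proof}
We drop the index $s$ from $g^s,\eta_s,E_s,I_s,\uu_s^*$ and put $\tau=\eta KI$. Let $g(\uu)=(\nabla_\vv f^s(\uu),-\nabla_\alpha f^s(\uu))$. Both $g$ and $g(\cdot\,;\z)$ are $3\ell$-Lipschitz. Strong convexity in $\vv$ and strong concavity in $\alpha$ give
\[
\langle g(\uu),\uu-\uu'\rangle\ge f^s(\vv,\alpha')-f^s(\vv',\alpha)+\tfrac12\|\uu-\uu'\|_H^2 .
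\]
Add the same inequality with $\uu$ and $\uu'$ exchanged, and take $\uu'=\uu^*$. Since $g(\uu^*)=0$,
\begin{equation}\label{eq:monotone}
\langle g(\uu),\uu-\uu^*\rangle\ge\|\uu-\uu^*\|_H^2\qquad\text{for all }\uu .
\end{equation}

Now fix a cycle, which runs from $\uu=\uu^{e,0}$ to $\uu^+=\uu^{e,K}$. Let $\operatorname{avg}$ denote the average over its $KMI$ local steps $(k,m,t)$. Then $\uu^+=\uu-\tau\operatorname{avg}g(\uu^{e,k}_{m,t-1};\z^{e,k}_{m,t})$, which we rewrite as
\begin{equation}\label{eq:implicit}
\uu^+-\uu^*+\tau\big(g(\uu^+)+\dd\big)=\uu-\uu^*-\tau\xi ,
\end{equation}
with noise and drift
\[
\xi=\operatorname{avg}g(\uu;\z^{e,k}_{m,t})-g(\uu),\qquad
\dd=\operatorname{avg}\big[g(\uu^{e,k}_{m,t-1};\z^{e,k}_{m,t})-g(\uu;\z^{e,k}_{m,t})\big]+g(\uu)-g(\uu^+).
\]
Every local step has length at most $\eta G$. Hence all iterates of the cycle lie within $\tau G$ of $\uu$, and $\|\dd\|\le6\ell\tau G$.

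Condition on the history before the cycle, which determines $\uu$ and $\uu^*$. The $K$ client sets are independent and uniform, and given these sets the $KMI$ data samples are independent. Each group occurs once, so $\xi$ has conditional mean zero. The law of total variance gives
\[
\E\|\xi\|^2\le\frac{\sigma^2}{KMI}+\frac{\zeta^2}{KM}=:\nu^2 .
\]

Take squared norms in (\ref{eq:implicit}) and discard $\tau^2\|g(\uu^+)+\dd\|^2$ on the left. Bound the cross term on the left by (\ref{eq:monotone}) and by $2|\langle\dd,\uu^+-\uu^*\rangle|\le\|\uu^+-\uu^*\|_H^2+\|\dd\|^2/\mu_2$. The cross term on the right has mean zero. Therefore
\[
\E\|\uu^+-\uu^*\|^2+\tau\,\E\|\uu^+-\uu^*\|_H^2\le\E\|\uu-\uu^*\|^2+\tau^2\nu^2+\frac{36\ell^2G^2\tau^3}{\mu_2}.
\]
Sum over the cycles, divide by $\tau E\ge212/\mu_2$, and use $\mu_2\|\cdot\|^2\le\|\cdot\|_H^2$:
\[
\frac1E\sum_{e=1}^E\E\|\uu^{e,K}-\uu^*\|_H^2\le\frac1{212}\E\|\uu_{s-1}-\uu^*\|_H^2+\tau\nu^2+\frac{36\ell^2G^2\tau^2}{\mu_2}.
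\]
Finally, $\|\uu^{e,k}-\uu^{e,K}\|\le\tau G$ for every $k$. By Jensen's inequality, the output satisfies
\[
\|\uu_s-\uu^*\|_H^2\le\frac2E\sum_{e=1}^E\|\uu^{e,K}-\uu^*\|_H^2+2\ell G^2\tau^2 .
\]
The lemma follows, because $\tau\nu^2=\eta(\sigma^2+I\zeta^2)/M$ and $\ell\le\ell^2/\mu_2$.
\end{proof}

\subsection{Consecutive Stages: Proof of Lemma~\ref{lem:saddle}}
\begin{proof}
The point $\alpha_{s-1}^*$ maximizes the strongly concave function $f^s(\vv_{s-1}^*,\cdot)$, and $\vv_s^*$ minimizes the strongly convex function $f^s(\cdot,\alpha_s^*)$. Thus
\begin{align*}
\phi(\vv_{s-1}^*)+\ell\|\vv_{s-1}^*-\vv_{s-1}\|^2=f^s(\vv_{s-1}^*,\alpha_{s-1}^*)
&\ge f^s(\vv_{s-1}^*,\alpha_s^*)+\tfrac{\mu_2}2(\alpha_s^*-\alpha_{s-1}^*)^2\\
&\ge f^s(\vv_s^*,\alpha_s^*)+\tfrac12\|\uu_s^*-\uu_{s-1}^*\|_H^2\\
&=\phi(\vv_s^*)+\ell\|\vv_s^*-\vv_{s-1}\|^2+\tfrac12\|\uu_s^*-\uu_{s-1}^*\|_H^2 .
\end{align*}
From $\nabla_\vv f^s(\uu_s^*)=0$ we get $\nabla\phi(\vv_s^*)=2\ell(\vv_{s-1}-\vv_s^*)$. The PL condition then gives $\ell\|\vv_s^*-\vv_{s-1}\|^2\ge\frac\mu{2\ell}(\phi(\vv_s^*)-\phi_*)$. Subtract $\phi_*$ and use $\ell\|\vv_{s-1}^*-\vv_{s-1}\|^2\le\|\uu_{s-1}-\uu_{s-1}^*\|_H^2$.
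\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:main}}
\begin{proof}
(a) Let $P_s=\E[\phi(\vv_s^*)-\phi_*]$, $r_s=\E\|\uu_s-\uu_s^*\|_H^2$, $D_s=\E\|\uu_s^*-\uu_{s-1}^*\|_H^2$ and $\delta_s=\delta(\eta_s,I_s)$. Since $\E\|\uu_{s-1}-\uu_s^*\|_H^2\le2r_{s-1}+2D_s$, the two lemmas give
\[
\Big(1+\frac\mu{2\ell}\Big)P_s+\frac{D_s}2\le P_{s-1}+r_{s-1},\qquad\quad r_s\le\frac{r_{s-1}+D_s}{53}+\delta_s .
\]
Add four times the second inequality to the first. As $4/53\le1/2$, the terms in $D_s$ can be dropped, and $V_s=P_s+2r_s$ satisfies
\begin{equation}\label{eq:recursion}
(1+\rho)V_s\le\Big(1+\frac\mu{2\ell}\Big)P_s+4r_s\le V_{s-1}+4\delta_s .
\end{equation}
We have $V_0\le\Delta$, because $\mu_2|\alpha_0-\hat\alpha(\vv_0)|\le|\nabla_\alpha f(\uu_0)|\le G$. Also,
\[
\exp(2c)\le(1-c)^{-2}=\Big(1+\frac{\mu}{5\hat L}\Big)^2\le\Big(1+\frac\rho5\Big)^2\le1+\frac\rho2 ,
\]
so $\delta_{S-j}\le\exp(2cj)\,\delta(\eta_S,\bar I)\le(1+\rho/2)^j\,\delta(\eta_S,\bar I)$. Unrolling (\ref{eq:recursion}) gives
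\[
V_S\le\frac{\Delta}{(1+\rho)^S}+4\delta(\eta_S,\bar I)\sum_{j\ge0}\frac{(1+\rho/2)^j}{(1+\rho)^{j+1}}\le\Delta\exp(-2cS)+\frac8\rho\,\delta(\eta_S,\bar I).
\]
By (\ref{eq:transfer}), $\E[\phi(\vv_S)-\phi_*]\le2P_S+(L_0/\ell)r_S\le(2+L_0/\ell)V_S$. This proves (\ref{eq:main}).

(b) Since $\mu\le L_0\le\ell+\ell^2/\mu_2$, we have $L_0/\ell=O(1)$, $1/\rho=O(1/\mu)$ and $1/c\le6\hat L/\mu$. The choice of $I_s$ and the bound $\zeta\le G$ give $\bar I\zeta^2=O(1)$ and $(\eta_SK\bar I)^2=O(\eta_S/M+K^2\eta_S^2)$. So the right side of (\ref{eq:main}) is
\[
O\Big(\Delta\exp(-2cS)+\frac{\eta_S}{\mu M}+\frac{K^2\eta_S^2}\mu\Big).
\]
This is at most $\epsilon$ when $\exp(cS)\ge CQ$ for a large enough constant $C>1$.

For the least such $S$ we have $\eta_S=\Theta(\eta_0/Q)$. In the stated range of $\epsilon$, this means $\eta_S=\Theta(\mu M\epsilon)$, and comparing the first two entries of $Q$ gives $KM\sqrt{\mu\epsilon}\le1$. Summing geometric series,
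\[
\sum_{s=1}^ST_s=O\Big(\frac1{c\,\eta_S}\Big)=O\Big(\frac{\hat L}{\mu^2M\epsilon}\Big),\qquad
\sum_{s=1}^S\frac{T_s}{I_s}=O\Big(\frac{K\sqrt M}{c\sqrt{\eta_S}}+\frac{\zeta^2}{c\,\eta_S}\Big)
=O\Big(\frac{\hat LK}{\mu^{3/2}\epsilon^{1/2}}+\frac{\hat L\zeta^2}{\mu^2M\epsilon}\Big).
\]
Rounding $E_s$ up adds at most $KS=\widetilde O(K/c)$ rounds and $\sum_sKI_s=O\big(KS+1/(cM\sqrt{\mu\epsilon})\big)$ iterations. Both are within the claimed bounds, because $KM\sqrt{\mu\epsilon}\le1$.
\end{proof}

\section{Analysis of Client Sampling}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Give each of the four clients one of the four examples $\z=(x,y)\in\{-1,1\}^2$, and let $h(\w;\z)=x$. Then $p=1/2$ and
\[
F(\uu;\z)=\tfrac12(x-a)^2\I_{[y=1]}+\tfrac12(x-b)^2\I_{[y=-1]}-(1+\alpha)xy-\tfrac14\alpha^2,\qquad
\phi(\vv)-\phi_*=\tfrac14(a^2+b^2).
\]
Start from $a=\alpha=0$ and $b=1$. Conditions (i)--(iii) and (v) hold with $\Delta_0=1/4$, $\ell=1$, $\mu=L=\mu_2=1/2$ and $\sigma=0$. A local step in stage $s$ leaves $\w$ unchanged and performs
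\[
b\leftarrow\big(1-2\eta_s-\eta_s\I_{[y=-1]}\big)b+2\eta_sb_{s-1}+\eta_s\I_{[y=-1]}\,x,\qquad
\alpha\leftarrow(1-\eta_s/2)\alpha-\eta_sxy .
\]
The update of $a$ is that of $b$ with the labels exchanged. For $\eta_s\le1/3$, the updates of $a$ and $b$ are convex combinations. Hence $|a|,|b|\le1$ and $|\alpha|\le2$ throughout, and (iv) holds with $G=8$.

Let $(x_j,y_j)$ be the example of the client drawn in round $j$. These $2R$ signs are independent and uniform. Local steps and stage averages only form convex combinations, so
\[
b_S=\theta_0+\sum_{j=1}^R\theta_jx_j,\qquad\sum_{j=0}^R\theta_j=1,
\]
where the weights depend only on the schedule and on $y_1,\dots,y_R$. By the Cauchy--Schwarz inequality,
\[
\E[b_S^2\mid y_1,\dots,y_R]=\sum_{j=0}^R\theta_j^2\ge\frac1{R+1}.
\]
The claim follows from $\phi(\vv_S)-\phi_*\ge b_S^2/4$.
\end{proof}

\end{document}
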